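\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Wick}{Wick}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tP}{\widetilde P}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

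\begin{document}
\title{Bulk eigenoperators of the non-Hermitian Haar expander\\ are free Gaussian waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cE$ be the quantum channel that conjugates an $N\times N$ matrix by one of $d$ independent Haar unitaries, with $d\ge2$ fixed. We determine the asymptotic distribution of its eigenoperators in the bulk, that is, for eigenvalues in a compact subset of the open disc of radius $1/\sqrt d$, with the origin removed if $d=2$. With probability tending to one, all these eigenoperators are bounded in operator norm up to an error that vanishes in normalized Hilbert--Schmidt norm, and their bounded parts obey the free Wick formula. Each of them therefore has quarter-circular singular values and Page entropy $\ln N-\frac12+o(1)$. The Hermitian ones are semicircular, and those whose eigenvalue stays away from the real axis are circular. The same holds for approximate eigenoperators of polynomial accuracy. This is a free version of Berry's random wave prediction for quantum expanders, with no loss of variance.
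\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Notations and properties of matrices and free families}

We write $\tr=\frac1N\Tr$ on $\mathrm M_N(\CC)$. We denote by $\cH_N$ this space with the scalar product $\langle X,Y\rangle=\tr(X^*Y)$ and the associated norm $\|\cdot\|_2$. Operator norms are written $\|\cdot\|$, singular values are $s_1\ge s_2\ge\cdots$, and $X^\circ=X-\tr X$. The matrix $\cut_m(X)$ is obtained from $X$ by replacing each singular value $s$ by $\min(s,m)$. It is the point of the convex set $\{\|\cdot\|\le m\}$ nearest to $X$. Hence $\cut_m$ is $1$-Lipschitz on $\cH_N$ and commutes with adjoints and unitary conjugations.

On $\mathcal B(\cH_N)$ we use the normalized trace $\tau_N=N^{-2}\Tr$ and the unnormalized Hilbert--Schmidt norm $\|\cdot\|_{\HS}$. The map $\cT_{a,b}:X\mapsto aXb$ satisfies $\tau_N(\cT_{a,b})=\tr a\,\tr b$. A \emph{Ginibre matrix} $G$ has independent centered complex Gaussian entries of variance $1/N$, so that $\EE\langle G,TG\rangle=\tau_N(T)$.

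Let $\FF$ be the free group on $u_1,\dots,u_d$, with neutral element $e$ and word length $|g|$. A tuple of unitaries $U=(U_1,\dots,U_d)$ defines matrices $U_g$, $g\in\FF$, and a unitary representation $\alpha_g(X)=U_gXU_g^*$ on $\cH_N$. An element $b$ of the full group $C^*$-algebra $C^*(\FF)$ acts on $\cH_N$ through $\alpha$, and we keep the letter $b$ for its image. We write $\tau$ for the canonical trace and $\hat b(g)=\tau(bg^{-1})$.

Finally we set
\[
\Wick(x_1,\dots,x_k)=\sum_{\pi}\prod_{\{i,j\}\in\pi}\tr(x_ix_j),
\]
where $\pi$ runs over the non-crossing pairings of $\{1,\dots,k\}$. Families whose moments are given by this formula are the Gaussian families of free probability. A self-adjoint member is \emph{semicircular}, a member whose square has trace zero is \emph{circular}, and uncorrelated members are free.

\subsection{The eigenvector problem and previous results}

Hastings \cite{Has07} showed that a few Haar unitaries and their adjoints give a quantum expander; see also \cite{Pis14}. Timhadjelt \cite{Tim24} iterated his Schwinger--Dyson equations for the non-Hermitian channel
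\begin{equation}\label{defE}
\cE(X)=\frac1d\sum_{s=1}^dU_sXU_s^*,
\end{equation}
and proved $|\lambda_2(\cE)|\le(1+o(1))/\sqrt d$ with an explicit rate. Bordenave and Collins \cite{BC24} proved that $\alpha$, restricted to traceless matrices, converges strongly to the regular representation. Larger representations are treated in \cite{MdlS24} and other Kraus operators in \cite{LY23}.

These results say how fast the modes of the channel decay. They do not say what the modes are. Generic channels are expected to resemble Ginibre matrices \cite{BCSZ09}, and this suggests that an eigenvector $X\in\cH_N$, or \emph{eigenoperator}, should look like a Gaussian matrix. Entanglement statistics of eigenoperators are studied in physics \cite{HFY26}, where the regime of a bounded number of noise operators is described as largely unexplored analytically \cite{SRD26}. One difficulty is that $\cE$ has $N^4$ entries and only $dN^2$ degrees of freedom. Another is that its invariance under conjugation says nothing about the singular values of $X$.

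The commutative counterpart is Berry's prediction \cite{Ber77} for random regular graphs of fixed degree. Backhausz and Szegedy \cite{BS19} proved that almost eigenvectors converge locally to Gaussian waves whose variance lies in $[0,1]$. Variance zero corresponds to localization. Variance one was obtained at the spectral edge by He, Huang and Yau \cite{HHY25}, and He, Huang and Wang \cite{HHW26} matched fourth moments of bulk eigenvectors with those of waves of variance one. Structural results for regular digraphs are in \cite{LLTTY}. These proofs rest on counting or switching edges. To our knowledge, neither delocalization nor a limit law has appeared for the bulk eigenoperators of a random channel of fixed Kraus rank. We prove both for \eqref{defE}.

\subsection{Model and main theorems}

Throughout, $d\ge2$ and $\delta\in(0,1/4)$ are fixed, $U_1,\dots,U_d$ are independent Haar unitaries of size $N$, and $\cE$ is given by \eqref{defE}. The \emph{bulk} is
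\[
\mathbb D=\Big\{|\lambda|\le\tfrac{1-\delta}{\sqrt d}\Big\}\quad\text{if }d\ge3,\qquad
\mathbb D=\Big\{\delta\le|\lambda|\le\tfrac{1-\delta}{\sqrt 2}\Big\}\quad\text{if }d=2.
\]

\begin{defi}
Let $\eta>0$. A matrix $X$ is an \textup{$\eta$-eigenoperator} with eigenvalue $\lambda$ if $\lambda\in\mathbb D$, $\|X\|_2=1$ and $\|\cE(X)-\lambda X\|_2\le N^{-\eta}$.
\end{defi}

Normalized eigenvectors with eigenvalue in $\mathbb D$ are $\eta$-eigenoperators for every $\eta$. If $X$ has eigenvalue $\lambda$, then $X^*$ has eigenvalue $\bar\lambda$. The next lemma shows that for $d\ge3$ the bulk contains all the eigenvalues but an arbitrarily small fraction.

\begin{lem}\label{most}
With probability tending to one, at most $C_d\,\delta N^2$ eigenvalues of $\cE$ have modulus larger than $(1-\delta)/\sqrt d$, where $C_d$ depends only on $d$.
\end{lem}

A matrix with $\|X\|_2=1$ may have rank one and norm $\sqrt N$. Our first theorem shows that only a vanishing part of an eigenoperator can be carried by large singular values.

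\begin{thm}[Delocalization]\label{deloc}
There is $C_0=C_0(d,\delta)\ge1$ such that for every $\eta>0$, with probability tending to one, every $\eta$-eigenoperator $X$ satisfies
\[
\|X-X^\flat\|_2\le e^{-(\ln N)^{1/4}},\qquad\text{where }X^\flat:=\cut_{C_0}(X).
\]
\end{thm}

The second theorem describes the joint moments of the eigenoperators and the Kraus operators.

\begin{thm}[Free Gaussian waves]\label{wave}
Fix $\eta>0$.
\begin{enumerate}
\item Fix $k\ge1$ and $g_1,\dots,g_k,h\in\FF$, and write $x_j=\alpha_{g_j}(X_j^\flat)$. Then, in probability,
\[
\sup_{X_1,\dots,X_k}\big|\tr(x_1\cdots x_kU_h)-\mathbf 1_{h=e}\Wick(x_1,\dots,x_k)\big|\longrightarrow0,
\]
where the supremum is over all $\eta$-eigenoperators, distinct or not.
\item Fix $\delta'>0$. The supremum of $|\langle X,X'\rangle|$ over $\eta$-eigenoperators whose eigenvalues satisfy $|\lambda-\lambda'|\ge\delta'$ tends to $0$ in probability.
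\end{enumerate}
\end{thm}

A matrix with $\|X\|_2=1$ defines the unit vector $X/\sqrt N$ of $\CC^N\otimes\CC^N$. Its entanglement entropy is $\mathrm{Ent}(X)=-\sum_jp_j\ln p_j$, where $p_j=s_j(X)^2/N$.

\begin{cor}\label{coro}
Fix $\eta>0$. There are events of probability tending to one along which the following holds, for any choice of $\eta$-eigenoperators $X,X_1,\dots,X_k$ in each dimension.
\begin{enumerate}
\item The empirical distribution of the singular values of $X$ converges weakly to the quarter-circle law $\frac1\pi\sqrt{4-x^2}\,\mathbf 1_{[0,2]}\,\mathrm dx$, and $\mathrm{Ent}(X)=\ln N-\frac12+o(1)$.
\item If $X=X^*$, the empirical distribution of its eigenvalues converges weakly to the semicircle law of variance one.
\item If the eigenvalues $\lambda_1,\dots,\lambda_k$ and their conjugates $\bar\lambda_1,\dots,\bar\lambda_k$ stay at mutual distances bounded from below, then $(X_1^\flat,\dots,X_k^\flat)$ converges in $*$-moments to a free family of circular elements of variance one.
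\end{enumerate}
\end{cor}

The value $\ln N-\frac12$ is that of a uniformly random unit vector \cite{Pag93}.

\begin{rem}
The origin has to be excluded when $d=2$. If $x,y$ are eigenvectors of $U_1^*U_2$ with nearly opposite eigenvalues, then $\cE$ nearly annihilates the rank one matrix $xy^*$. The truncation is also needed for approximate eigenoperators, since a perturbation that is small in $\|\cdot\|_2$ can be large in $\|\cdot\|$. We do not decide whether it can be dropped for exact ones. We do not treat the edge $|\lambda|=1/\sqrt d$ or growing $d$.
\end{rem}

\subsection{Proof of Lemma \ref{most}}

Put $M_z=u_1+\dots+u_d-z$, which acts on $\cH_N$ as $d\cE-z$. Let $\mu_N$ be the empirical eigenvalue distribution of $d\cE$. By Jensen's formula, for $r,w>0$,
\[
\int\ln\max(r,|z|)\,\mathrm d\mu_N(z)\le\frac1{4\pi}\int_0^{2\pi}\tau_N\ln\big(M_{re^{i\varphi}}^*M_{re^{i\varphi}}+w^2\big)\,\mathrm d\varphi .
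\]
We have $\tau_N(\alpha_g)=|\tr U_g|^2\to\tau(g)$ in probability \cite{Voi91}. As $N\to\infty$ and then $w\to0$, the right side therefore tends to $\int\ln\max(r,|z|)\,\mathrm d\mu$, where $\mu$ is the Brown measure of $u_1+\dots+u_d$. This measure has a bounded density and is supported on $\{|z|\le\sqrt d\}$ \cite{HL00}. Take $r=(1-2\delta)\sqrt d$ and subtract $\ln r$. We get $\int\ln_+(|z|/r)\,\mathrm d\mu_N\le C_d\delta^2$ with probability tending to one. The integrand is at least $\delta$ when $|z|>(1-\delta)\sqrt d$. \qed

\section{Spectral windows and the Green function}
\subsection{Strategy}

Constants $c,C>0$ depend only on $d$ and $\delta$ unless stated otherwise. Let $\Omega=d\,\mathbb D$. Let $\Omega_N\subset\Omega$ be a $1/N$-net with at most $CN^2$ points, stable under complex conjugation. For $z\in\Omega$, $w>0$ and $M=M_z$, define in $C^*(\FF)$
\[
P=P_{z,w}=w^2(M^*M+w^2)^{-1},\qquad\tP=w^2(MM^*+w^2)^{-1},\qquad B=(M^*M+w^2)^{-1}M^*.
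\]
Note that $1-P=BM$ and that $P_{z,w}$ increases with $w$.

The \emph{window} $\cW_{z,w}\subset\cH_N$ is the spectral subspace of $M^*M$ for $[0,w^2]$, and $\Pi_{z,w}\le2P_{z,w}$ is the orthogonal projection onto it. Taking adjoints maps $\cW_{z,w}$ onto $\cW_{\bar z,w}$. The identity matrix is an eigenvector of $M^*M$ with eigenvalue $|d-z|^2$, so for small $w$ the window consists of traceless matrices.

Let $X$ be an $\eta$-eigenoperator with $\eta\le1$, and let $z\in\Omega_N$ be nearest to $d\lambda$. Then $\|M_zX\|_2\le CN^{-\eta}$, so
\begin{equation}\label{reduce}
\|X-\Pi_{z,N^{-\eta/2}}X\|_2\le CN^{-\eta/2}.
\end{equation}
It is thus enough to describe \emph{all} the vectors of a window of width $N^{-\eta}$, for small $\eta$. Individual eigenvalues will play no role.

\subsection{Overview of the proofs}

We multiply $U_1$ by an independent unitary at distance of order $\sqrt t$ from the identity. This does not change the law of $U$. Section \ref{sec:pert} proves two facts about the new window of width $t$. Each of its vectors is close to the old window of width $Lt$, where $L$ is a constant. But a prescribed vector with bounded singular values is close to it only with probability $e^{-ctN^2}$.

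Now take a family of test matrices $R$ whose projections on the old window are covered by far fewer than $e^{ctN^2}$ small balls. If $\sup_R\|\Pi R\|_2$ did not drop when the window is narrowed, the projection of an extremal $R$ would be close to the new window. A union bound excludes this. So the supremum drops by a fixed factor, and we can iterate.

For Theorem \ref{deloc} the test matrices are those of low rank. For Theorem \ref{wave} they are the error terms in the Schwinger--Dyson equation of a semicircular family, evaluated at vectors of the windows.

Several ingredients are adapted from elsewhere. Section \ref{sec:transfer} uses the polynomial method of \cite{CGTvH}, in the form given in \cite{MdlS24}. Section \ref{sec:waves} contains quantum ergodicity estimates in the spirit of \cite{AL15}. The factorization in Proposition \ref{stab} is Kato's method of smooth perturbations \cite{Kat66}. The Gaussian shift in Lemma \ref{cover} comes from the proof of the dual Sudakov inequality \cite{LT91} and its multilinear use by Lata{\l}a \cite{Lat06}.

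\subsection{The Green function on the tree}

\begin{lem}\label{tree}
There are $w_0,\theta\in(0,1)$ such that the following holds for $z\in\Omega$ and $0<w\le w_0$.
\begin{enumerate}
\item $cw\le\tau(P)=\tau(\tP)\le Cw$, and $|\hat B(g)|\le C$ for all $g$.
\item The function $\phi=\hat P/\tau(P)$ satisfies $|\phi(g)|\le\theta^{|g|}$ and $\sum_{|g|=\ell}|\phi(g)|^2\le C(\ell+1)$. The same holds with $\tP$ in place of $P$.
\item If $z'\in\Omega$, $|z-z'|\ge\delta'$, and $w,w'$ are small enough in terms of $\delta'$, then $\tau(P_{z,w}P_{z',w'})\le C_{\delta'}ww'$.
\end{enumerate}
\end{lem}

\begin{proof}
On $\ell^2(\FF)\oplus\ell^2(\FF)$ we have
\[
\mathbf M=\begin{pmatrix}0&M^*\\M&0\end{pmatrix},\qquad
(\mathbf M-iw)^{-1}=\begin{pmatrix}iP/w&B\\B^*&i\tP/w\end{pmatrix}.
\]
The operator $\mathbf M$ is a weighted adjacency operator of the $(d+1)$-regular tree. Each vertex has one edge of color $0$, whose weight has modulus $a_0=|z|$, and one edge of each color $s=1,\dots,d$, of weight $a_s=1$. Contracting the edges of color $0$ gives the Cayley tree of $\FF$.

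We use the standard recursions for resolvents on trees \cite{FTS94}. The diagonal entries of the resolvent all equal $i\gamma$ for some $\gamma>0$. After removal of the edge of color $j$ at a vertex, the diagonal entry at that vertex becomes $i\gamma_j$, with $\gamma_j>0$ and
\[
\gamma^{-1}=w+\sum_ja_j^2\gamma_j,\qquad\gamma_j^{-1}=\gamma^{-1}-a_j^2\gamma_j .
\]
For a path $v_0,\dots,v_n$ with colors $j_1,\dots,j_n$, the entry $(v_n,v_0)$ of the resolvent is
\begin{equation}\label{path}
i\gamma\prod_{k=1}^n\big(-i\gamma_{j_k}\mathbf M(v_k,v_{k-1})\big).
\end{equation}
Put $\pi_j=a_j^2\gamma_j\gamma$ and $r_j=a_j\gamma_j$. Then $\pi_1=\dots=\pi_d$, and
\[
w\gamma+\pi_0+d\pi_1=1,\qquad\gamma_j=\frac{\gamma}{1-\pi_j},\qquad\pi_j(1-\pi_j)=a_j^2\gamma^2,\qquad r_j^2=\frac{\pi_j}{1-\pi_j}.
\]
In particular $\gamma,\pi_1\le\frac12$. Since $1-\pi_0\ge d\pi_1\ge d\gamma^2$, we get $\pi_0\le|z|^2/d\le1-c$. For small $w$ it follows that $\pi_1\ge c$, $\gamma\ge c$ and $r_j\le C$.

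If $i\ne j$, there is a third color $k$ with $\pi_k\ge c$. For $d=2$ this uses $\pi_0\ge|z|^2\gamma^2\ge c$. Hence
\[
r_i^2r_j^2=\frac{\pi_i\pi_j}{\pi_i\pi_j+(1-\pi_i-\pi_j)}\le\theta^4
\]
for some $\theta<1$. The path that computes $\hat P(g)$ has even length between $|g|$ and $2|g|+1$. With \eqref{path} and $\tau(P)=\tau(\tP)=w\gamma$, this gives part 1 and $|\phi(g)|\le\theta^{|g|}$. Moreover
\[
\prod_{k=1}^nr_{j_k}^2=\frac{\pi_{j_1}}{1-\pi_{j_n}}\prod_{k=2}^n\frac{\pi_{j_k}}{1-\pi_{j_{k-1}}},\qquad\sum_{j\ne i}\frac{\pi_j}{1-\pi_i}\le1.
\]
So these products have sum at most $C$ over the paths of a given length from $v_0$. This completes part 2.

For part 3, mark with a prime the quantities at $(z',w')$, and set $x=\gamma_1\gamma_1'$ and $y=\gamma_0\gamma_0'z\bar z'$. By \eqref{path}, $\tau(PP')/(ww'\gamma\gamma')$ is an absolutely convergent sum over the paths of even length from $v_0$. A step of nonzero color has weight $x$. A step of color $0$ has weight $y$ or $\bar y$ according to its parity. If we record whether the last color is nonzero or zero, the transfer matrix for two steps is
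\[
\mathsf T=\begin{pmatrix}(d-1)^2x^2+dxy&(d-1)x\bar y\\d(d-1)x^2&dx\bar y\end{pmatrix},\qquad\det(1-\mathsf T)=|1-dxy|^2-(d-1)^2x^2 .
\]
The identities above give
\[
\gamma_0\gamma_1=\frac{\pi_1}{1-\pi_0}=\frac1d+O(w),\qquad(d-1)\gamma_1^2=1-|z|^2\gamma_0\gamma_1+O(w).
\]
Thus $\det(1-\mathsf T)=|z-z'|^2/d+O(w+w')$. So $(1-\mathsf T)^{-1}$ is bounded by $C_{\delta'}$, and so is the sum over paths.
\end{proof}

\section{From the free group to matrices}\label{sec:transfer}

In this section $U_1,\dots,U_r$ are independent Haar unitaries, $r\in\{d,d+1\}$, and $\FF_r$ is the corresponding free group.

\subsection{Expansion of traces}

A \emph{trace polynomial} of degree at most $q$ is a linear combination of products $\tr U_{g_1}\cdots\tr U_{g_j}$ with $\sum|g_i|\le q$, whose coefficients do not depend on $N$. Its norm is its supremum over all unitary tuples of all sizes. For a large fixed integer $p$, the \emph{size} of a function $\Psi$ is
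\[
\mathsf S(\Psi)=\inf\sum_k(1+k)^p\|\Psi_k\|,
\]
where the infimum is over decompositions $\Psi=\sum_k\Psi_k$ into trace polynomials with $\deg\Psi_k\le k$. The same formula defines the size of an element of $C^*(\FF_r)$ or $C^*(\FF_r\times\FF_r)$, with degree measured by word length. The size is submultiplicative. Expanding the resolvents in geometric series shows that $P$, $\tP$ and $B$ have size at most $Cw^{-C}$.

\begin{lem}\label{expand}
For a suitable $p$ and every $\Psi$ of finite size, there are numbers $\nu_0(\Psi),\nu_1(\Psi)$ such that for all $N$
\[
|\EE\Psi-\nu_0(\Psi)|\le C\,\mathsf S(\Psi)N^{-2},\qquad|\EE\Psi-\nu_0(\Psi)-\nu_1(\Psi)N^{-2}|\le C\,\mathsf S(\Psi)N^{-4}.
\]
The number $\nu_0(\Psi)$ is obtained by replacing each $\tr U_g$ by $\tau(g)$.
\end{lem}

\begin{proof}
By linearity we may assume that $\Psi$ has degree $q\ge1$ and norm $1$. By the Weingarten formula \cite{CS06}, for $N\ge q$ the expectation $\EE\Psi$ is a rational function of $N$ with denominator $N^q\prod_{|j|<q}(N+j)^q$. This function is even \cite{MP19}, and its limit at infinity is $\nu_0(\Psi)$ \cite{Voi91}. Thus
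\[
\EE\Psi=\frac{f_1(1/N)}{f_2(1/N)},\qquad f_2(x)=\prod_{1\le j<q}(1-j^2x^2)^q,\qquad\deg f_1\le n:=2q^2,
\]
and $|f_1(1/N)|\le1$ for $N\ge q$. Every polynomial $f$ of degree at most $n$ satisfies
\[
\sup_{[0,1/(2n^2)]}|f^{(j)}|\le C_jn^{4j}\sup_{N\ge n^2}|f(1/N)|
\]
by \cite[Lemma 4.2]{MdlS24}. On this interval $f_2\ge\frac12$, and the first four derivatives of $f_2$ are bounded by $Cq^C$. Taylor's formula gives the claim for $N\ge2n^2$, together with $|\nu_1|\le Cq^C$. For smaller $N$ the claim is trivial once $p$ is large.
\end{proof}

\subsection{Transfer of operator inequalities}

The group $\FF_r\times\FF_r$ acts on $\cH_N$ by $(g,h)X=U_gXU_h^*$ and on $\ell^2(\FF_r)$ by $(g,h)\delta_x=\delta_{gxh^{-1}}$. Let $T_N$ and $T_\infty$ be the two images of $T\in C^*(\FF_r\times\FF_r)$. A comparison of these actions was conjectured by Hayes, Jekel and Kunnawalkam Elayavalli \cite[Conjecture 1.1]{HJK26}. We need the following quantitative statement as a tool, and include a proof. The idea of approximating regular equivariant functions by trace polynomials appears in \cite{Jek20}.

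\begin{prop}\label{transfer}
If $T=T^*$ has size at most $q\ge2$ and $T_\infty\le0$, then $T_N\le3$ with probability at least $1-Cq^CN^{-2}$.
\end{prop}

\begin{proof}
The element $T$ is within distance $1$ of a self-adjoint element of the group algebra with degree and norm at most $Cq$. Subtracting $1$ from the latter, we may assume that $T$ is itself such an element, and we must then show $T_N\le1$.

Let $\chi\ge0$ be a smooth function with support contained in $(0,\infty)$. The state $\tau\otimes\tau$ is the limit of the vector states at $\delta_x$, where $x=u_1^ku_2^k$ and $k\to\infty$. Hence $(\tau\otimes\tau)(\chi(T))=0$. If $\chi$ and its derivatives are bounded, the Chebyshev expansion shows that $\chi(T)$ has size at most $C_\chi q^C$ \cite[Lemma 5.11]{MdlS24}. Lemma \ref{expand}, applied to $\tau_N(\chi(T_N))$, gives
\begin{equation}\label{outliers}
|\EE\Tr\chi(T_N)-\nu_1|\le C_\chi q^CN^{-2}.
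\end{equation}
We will show that $\EE\Tr\chi(T_N)\to0$ for \emph{fixed} $T$ and $\chi$. Then $\nu_1=0$, and the proposition follows from \eqref{outliers} with $\chi=1$ on $[1,\infty)$. In the rest of the proof constants depend on $T$ and $\chi$. We write $Z=\chi(T_N)$.

\emph{Energy bounds.} Let $\partial$ be the derivative at $s=0$ along $(e^{isH_j}U_j)_{j\le r}$, where the $H_j$ are independent GUE matrices with $\EE H_j^2=1$. The Dirichlet form $\EE|\partial F|^2$ is diagonal in the Peter--Weyl decomposition. An irreducible representation of one factor $\mathrm U_N$, with highest weight $\mu$, contributes the eigenvalue
\[
\mathsf e(\mu)=\frac1N\Big(\sum_a\mu_a^2+\sum_{a<b}(\mu_a-\mu_b)\Big).
\]
We have $\mathsf e(\mu)\ge1$ if $\mu\ne0$, and $\mathsf e(\mu)\ge\frac14\sum_a|\mu_a-m|$ if the integer $m$ is a median of the $\mu_a$.

The quantity $\partial\Tr Z=\Tr(\chi'(T_N)\partial T_N)$ is a linear form in $(H_j)$, of norm at most $CN\|\chi'(T_N)\|_{\HS}$ for $\|\cdot\|_2$. The $H_j$ have covariance $N^{-2}$ for that norm. The Poincar\'e inequality and \eqref{outliers}, applied to $(\chi')^2$ and to $\chi$, give
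\begin{equation}\label{secondmoment}
\EE(\Tr Z)^2\le C.
\end{equation}
Next, $\|\partial Z\|\le C\max_j\|H_j\|$. The rank of $\partial Z$ is at most twice the number of eigenvalues of $T_N$ in the support of $\chi$, and this number has bounded expectation by \eqref{outliers}. Hence $\EE\|\partial Z\|_{\HS}^2\le C$.

\emph{Low frequencies.} Fix $\ell$, and let $Z_3$ be the sum of the Peter--Weyl components of $Z$ with eigenvalue larger than $\ell$. Then $\EE\|Z_3\|_{\HS}^2\le C/\ell$. Each remaining component is a product of powers of the $\det U_j$ with a polynomial of degree at most $4\ell$ in the entries of the $U_j,U_j^*$. This polynomial is equivariant under simultaneous conjugation. Since conjugation invariants of matrices are generated by traces of words \cite{Pro76}, we can write $Z=Z_1+Z_2+Z_3$ with
\[
Z_1=\sum_{|g|,|h|\le4\ell}a_{g,h}\,\cT_{U_g,U_h},\qquad Z_2=\sum_{|g|,|h|\le4\ell}a'_{g,h}\,|U_g\rangle\langle U_h|,
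\]
where the scalar coefficients depend on $U$.

Let $Q$ be the projection onto the span of the $U_g$ with $|g|\le4\ell$, and let $|a|$ be the Euclidean norm of $(a_{g,h})$. The $U_g$ are asymptotically orthonormal. So, with probability tending to one,
\[
\|Z_1\|\le C_\ell|a|,\qquad\|(1-Q)Z_1\|_{\HS}\ge(N/2-C_\ell)|a|.
\]
But $(1-Q)Z_1=(1-Q)(Z-Z_3)$ is bounded in probability for $\|\cdot\|_{\HS}$. Thus $\|Z_1\|\to0$, and $\|(1-Q)Z\|\le\|Z_3\|_{\HS}+o(1)$ in probability.

Asymptotic freeness also gives $\|ZU_g\|_2\to\|\chi(T_\infty)\delta_g\|=0$, so $\|QZ\|\to0$. Letting $\ell\to\infty$, we obtain $\|Z\|\to0$ in probability. As this holds for every $\chi$, the top eigenvalue of $T_N$ is at most $o(1)$ in probability. Therefore $\PP(Z\ne0)\to0$, and \eqref{secondmoment} gives $\EE\Tr Z\to0$.
\end{proof}

\section{Computations with Gaussian waves}\label{sec:waves}

Given $U$, the \emph{Gaussian wave} at $(z,w)$ is
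\[
W=\tau(P)^{-1/2}P^{1/2}G,
\]
where $G$ is an independent Ginibre matrix. The wave $\widetilde W$ is defined in the same way from $\tP$. Expectations of expressions containing a wave are taken over $G$ only.

We use concentration on products of unitary groups \cite{MM13}. If $F$ is $\sigma$-Lipschitz for $\|\cdot\|_2$, then
\begin{equation}\label{conc}
\PP(|F-\EE F|\ge x)\le2\exp(-cN^2x^2/\sigma^2).
\end{equation}

\begin{prop}\label{good}
There are $c_0\in(0,1/4)$ and sets $\cG_N$ of tuples, with $\PP(U\in\cG_N)\ge1-N^{-1/2}$ for large $N$, such that the following holds as $N\to\infty$. The statements are uniform in $U\in\cG_N$, $z\in\Omega$ and $N^{-c_0}\le w\le w_0$, for fixed $g$ and $\ell$.
\begin{enumerate}
\item[\textup{(G1)}] $\tr U_g\to0$ if $g\ne e$.
\item[\textup{(G2)}] For large $N$, every traceless $a$ satisfies $\sum_{|h|=\ell}|\langle a,\alpha_ha\rangle|^2\le4(\ell+1)^2\|a\|_2^4$.
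\item[\textup{(G3)}] Both $\EE[\alpha_g(W)W^*]$ and $\EE[W^*\alpha_g(W)]$ equal $\phi(g^{-1})+o(1)$ in operator norm.
\item[\textup{(G4)}] With $\eps_\ell\to0$ as $\ell\to\infty$, all matrices $x,y$ satisfy
\[
\Big|\EE\tr(W^*xWy)-\sum_{|h|\le\ell}\phi(h)\tr(xU_h)\tr(yU_h^*)\Big|\le(\eps_\ell+o(1))\|x\|_2\|y\|_2 .
\]
\end{enumerate}
The same holds for $\widetilde W$, with $\phi$ defined from $\tP$.
\end{prop}

\begin{proof}
By a diagonal argument it is enough to treat finitely many $g$ and $\ell$. Property (G1) follows from Lemma \ref{expand} applied to $|\tr U_g|^2$.

By \cite{BC24}, the norm of a fixed $b\in\CC[\FF]$ on traceless matrices converges to its norm in the regular representation. If $b$ is supported on words of length $\ell$, the latter is at most $(\ell+1)\|\hat b\|_{\ell^2}$ \cite{Haa79}. The supremum of the former over such $b$ with $\|\hat b\|_{\ell^2}\le1$ is a bounded, $C_\ell\sqrt N$-Lipschitz function of $U$. By \eqref{conc} it exceeds $2(\ell+1)$ with exponentially small probability. Duality gives (G2).

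For $b\in\CC[\FF]$ put
\[
\mathcal P_b=\EE[b(G)G^*]=\sum_h\hat b(h)\tr(U_h^*)U_h,\qquad\mathcal C_b=\sum_h\hat b(h)\,|U_h\rangle\langle U_h| .
\]
The first is a normalized partial trace of $b$, so $\|\mathcal P_b\|\le\|b\|$. The second satisfies $\|\mathcal C_b\|_{\HS}^2=\tau_N(b^*b)\le\|b\|^2$ and $\tau_N(\cT_{x,y}b)=\langle x^*,\mathcal C_by\rangle$. Both therefore extend to $b\in C^*(\FF)$. The functions
\[
\|\mathcal P_b-\tau(b)\|_2^2\qquad\text{and}\qquad\Big(\Tr\big[(\mathcal C_b^*\mathcal C_b)^2\big]-\sum_h|\hat b(h)|^4\Big)^2
\]
have size polynomial in $\mathsf S(b)$, and $\nu_0=0$ for both. We apply Lemma \ref{expand}, Markov's inequality and $\|\cdot\|^2\le N\|\cdot\|_2^2$. Outside an event of probability $C(1+\mathsf S(b))^CN^{-3/4}$,
\[
\|\mathcal P_b-\tau(b)\|\le N^{-1/8},\qquad\|\mathcal C_b\|\le\|\hat b\|_{\ell^4}+N^{-1/8}.
\]
For $b=gP/\tau(P)$ we have $\mathcal P_b=\EE[\alpha_g(W)W^*]$. This gives the first half of (G3), and the other half is symmetric. For $b=P/\tau(P)-\sum_{|h|\le\ell}\phi(h)h$, Lemma \ref{tree} gives $\|\hat b\|_{\ell^4}^4\le C\sum_{k>\ell}(k+1)\theta^{2k}$, whence (G4).

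These elements $b$ are $Cw^{-C}$-Lipschitz in $(z,w)$. A union bound over a grid of $N^{Cc_0}$ points makes the estimates uniform, provided $c_0$ is small.
\end{proof}

In the next two lemmas we consider arbitrary sequences $U\in\cG_N$, $z,z_0\in\Omega$ and $w\to0$ with $w\ge N^{-c_0}$. The wave $W$ is at $(z,w)$.

\begin{lem}\label{oneside}
For large $N$ we have $\EE\|W\|\le C$, and, uniformly over all matrices $a$,
\begin{gather}
c\|a^\circ\|_2^2\le\EE\|aW-Wa\|_2^2\le C\|a\|_2^2,\label{comm}\\
\EE\|P^{1/2}(aW)\|_2^2+\EE\|P^{1/2}(Wa)\|_2^2\le C|\tr a|^2+o(1)\|a\|_2^2.\label{QE}
\end{gather}
The same holds for $\widetilde W$ and $\tP$.
\end{lem}

\begin{proof}
A centered Gaussian matrix satisfies $\EE\|W\|\le2\sigma+C\sqrt{v\sigma}(\ln N)^{3/4}$, where $\sigma^2=\max(\|\EE WW^*\|,\|\EE W^*W\|)$ and $v^2$ is the norm of the covariance matrix of its entries \cite[Corollary 2.2 and Lemma 2.5]{BBvH23}. Here $\sigma^2=1+o(1)$ by (G3), and $v^2\le C/(Nw)$. This proves the first claim.

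By (G3), $\EE\|aW\|_2^2$ and $\EE\|Wa\|_2^2$ both equal $(1+o(1))\|a\|_2^2$. If $a$ is traceless, the term $h=e$ in (G4) vanishes for $x=a^*$, $y=a$. Then (G1) and Lemma \ref{tree} give $|\EE\tr(W^*a^*Wa)|\le(\theta+\eps_\ell+o(1))\|a\|_2^2$. Taking $\ell$ large proves \eqref{comm}.

Fix $w_1\in(0,w_0]$. Choose a self-adjoint $f\in\CC[\FF]$, of degree bounded in terms of $w_1$, with $\|f-P_{z_0,w_1}\|\le w_1$. For large $N$,
\begin{equation}\label{filter}
P_{z_0,w}\le f+w_1 .
\end{equation}
Lemma \ref{tree} gives $\sum_{|g|=\ell}|\hat f(g)|^2\le C(\ell+1)w_1^2$. By (G2) and the Cauchy--Schwarz inequality on each sphere,
\begin{equation}\label{small}
\sum_g|\hat f(g)|\,\theta^{|g|}\,|\langle a,\alpha_ga\rangle|\le Cw_1\|a\|_2^2\qquad\text{if }\tr a=0 .
\end{equation}
Take $z_0=z$ and $a$ traceless. By (G3) and \eqref{small},
\[
\EE\langle aW,f(aW)\rangle=\sum_g\hat f(g)\tr\big(a^*\alpha_g(a)\,\EE[\alpha_g(W)W^*]\big)\le(Cw_1+o(1))\|a\|_2^2 .
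\]
The same bound holds for $Wa$. As $w_1$ is arbitrary, \eqref{filter} gives \eqref{QE} for traceless $a$. The general case follows by writing $a=\tr a+a^\circ$.
\end{proof}

Call a sequence of matrices $a$ \emph{transverse} if $\|a\|$ is bounded and $\tr(xU_h)\to0$ for every $h\ne e$ and every product $x$ of at most two factors of the form $\alpha_g(a)$ or $\alpha_g(a^*)$. The identity is transverse, and $a^\circ$ is transverse whenever $a$ is.

\begin{lem}\label{twoside}
\begin{enumerate}
\item Let $a,b$ be bounded in operator norm, and let one of them be transverse. Let $W_0=\alpha_{g_0}(W)$ with $g_0$ fixed. Then $\EE\|\Pi_{z_0,w}(aW_0b-\tr a\,\tr b\;W_0)\|_2^2\to0$.
\item If $|z-z_0|\ge\delta'>0$, then $\EE\|\Pi_{z_0,w}W\|_2^2\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $aW_0b-\tr a\,\tr b\;W_0=a^\circ W_0b+(\tr a)W_0b^\circ$, so we may assume that $a$ or $b$ is traceless. Put $\phi_0(h)=\phi(g_0^{-1}hg_0)$. For fixed $g$,
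\[
\langle aW_0b,\alpha_g(aW_0b)\rangle=\tr(W_0^*xW_0y),\qquad x=a^*U_ga,\quad y=bU_g^*b^*.
\]
By (G4), its expectation is approximated by the finite partial sums of
\[
\sum_h\phi_0(h)\,\tr\big(a^*\alpha_g(a)U_{gh}\big)\,\tr\big(\alpha_g(b)b^*U_{gh}^*\big).
\]
By transversality only $h=g^{-1}$ survives. The expectation is therefore $\phi_0(g^{-1})\langle a,\alpha_ga\rangle\langle b,\alpha_gb\rangle+o(1)$. Since $|\phi_0(g^{-1})|\le\theta^{|g|-2|g_0|}$, the bounds \eqref{filter} and \eqref{small} give $\limsup\EE\|\Pi_{z_0,w}(aW_0b)\|_2^2=O(w_1)$. Letting $w_1\to0$ proves part 1.

For part 2, (G3) gives $\EE\langle W,fW\rangle=\tau(fP_{z,w})/\tau(P_{z,w})+o(1)$. By Lemma \ref{tree} this is at most $C_{\delta'}w_1+o(1)$ for small $w_1$, and we conclude in the same way.
\end{proof}

\section{Perturbation of one unitary}\label{sec:pert}

Let $V$ be a Haar unitary independent of $U$, and let $H=V+V^*$. For $t>0$ put
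\[
U'=(e^{i\sqrt tH}U_1,U_2,\dots,U_d).
\]
This tuple has the same law as $U$. From now on a prime marks the objects built from $U'$. Let $D(X)=HX-XH$ and $A=i\sqrt t\,D\alpha_{u_1}$. Conjugation by $e^{i\sqrt tH}$ is $e^{i\sqrt tD}$, and $\|D\|\le4$, so
\begin{equation}\label{taylor}
\|M'-M-A\|\le8t .
\end{equation}
We will use the operator
\[
\cK=\tP^{1/2}(M+AP),
\]
in which $P$ and $\tP$ are built from $U$. For fixed $U$, it is an affine function of $H$.

\subsection{Stability of windows}

\begin{prop}\label{stab}
After decreasing $c_0$, there is $\kappa_0>0$ with the following property. For large $N$ and each $t\ge N^{-c_0}$ there is an event $\cS_t$, of probability at least $1-N^{-1/2}$, on which
\[
\|X-PX\|_2\le C\sqrt{t/w},\qquad\|\cK X\|_2\le Ct,\qquad\|\cK\|\le Cw
\]
for all $z\in\Omega$, all $w\in[t/\kappa_0^2,w_0]$ and all unit vectors $X\in\cW'_{z,t}$.
\end{prop}

\begin{proof}
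Put $\kappa=\sqrt{t/w}$. All the operators above come from $C^*(\FF_{d+1}\times\FF_{d+1})$, where the last generator $v$ corresponds to $V$. We first work on $\ell^2(\FF_{d+1})$, on which $\FF$ acts by conjugation.

Let $S$ be the set of reduced words that begin or end with $v^{\pm1}$, and let $Q$ be the projection onto $\ell^2(S)$. If two words differ by left or right multiplication by $v$, one of them lies in $S$. Hence $(1-Q)D(1-Q)=0$. With $\Gamma=Q+\sqrt w(1-Q)$ we can therefore write
\[
A=\Gamma K\Gamma u_1,\qquad\|K\|\le12\kappa .
\]

A word containing $v^{\pm1}$ has a unique form $hmh'$, where $h,h'\in\FF$ and $m$ begins and ends with $v^{\pm1}$. So its orbit under conjugation by $\FF$ is free and meets $S$ at most twice. For $b\in C^*(\FF)$, the operator $QbQ$ is thus a direct sum of matrices of size at most two, with entries among the $\hat b(g)$. This gives
\[
\|QbQ\|\le2\sup_g|\hat b(g)|,\qquad\max(\|bQ\|^2,\|Qb\|^2)\le2\tau(b^*b).
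\]
Let $b$ be one of $u_1B$, $u_1P/w$, $\tP/w$. We have $\|b\|\le1/w$. By Lemma \ref{tree} and $B^*B\le\tP/w^2$, we also have $\tau(b^*b)\le C/w$ and $\sup|\hat b|\le C$. Therefore
\begin{equation}\label{kato}
\|\Gamma b\Gamma\|\le C,\qquad\|\Gamma b\|+\|b\Gamma\|\le Cw^{-1/2}.
\end{equation}
In particular $\|\tP^{1/2}\Gamma\|\le C\sqrt w$ and $\|\Gamma u_1P\|\le C\sqrt w$. Since $\|\tP^{1/2}M\|\le w$, we obtain $\|\cK\|\le Cw$.

Let $X$ be any vector, and put $E=(M+A)X$ and $\xi=\Gamma u_1X$. Then
\[
X-PX=BMX=BE-B\Gamma K\xi .
\]
By \eqref{kato}, $\|\Gamma u_1(X-PX)\|\le Cw^{-1/2}\|E\|+C\kappa\|\xi\|$. For $\kappa\le\kappa_0$ it follows that $\|\xi\|\le C\sqrt w\|X\|+Cw^{-1/2}\|E\|$. We substitute this bound back, and use $\cK X=\tP^{1/2}E-\tP^{1/2}A(X-PX)$. The result is
\[
\|X-PX\|\le C\kappa\|X\|+Cw^{-1}\|E\|,\qquad\|\cK X\|\le Ct\|X\|+C\|E\| .
\]
Hence the three self-adjoint elements
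\[
\kappa^{-2}\big((1-P)^2-Cw^{-2}|M+A|^2\big)-C,\qquad t^{-2}\big(\cK^*\cK-C|M+A|^2\big)-C,\qquad w^{-2}\cK^*\cK-C
\]
are nonpositive on $\ell^2(\FF_{d+1})$. Their sizes, and their Lipschitz constants in $(z,w)$, are at most $Ct^{-C}$. By Proposition \ref{transfer} and a union bound over a grid, they are at most $4$ on $\cH_N$ for all $(z,w)$, with the stated probability. Finally, \eqref{taylor} gives $\|(M+A)X\|_2\le9t$ for a unit vector $X\in\cW'_{z,t}$.
\end{proof}

\subsection{Instability of a prescribed vector}

\begin{prop}\label{chaos}
There are constants $\eps\in(0,1/4)$ and $c_1>0$ with the following property. For each $\eta\in(0,c_0]$ there is a positive sequence $\omega_N\to0$ such that the next statement holds for large $N$.

Fix $U\in\cG_N$, $z\in\Omega$, $t\in[N^{-c_0},N^{-\eta}]$, a matrix $Y$, and $m$ with $1\le m^2\le2N$. Consider the event that $\cS_t$ holds and $\cW'_{z,t}$ contains a unit vector $X$ with
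\[
\|X-Y\|_2\le4\eps,\qquad\|X-\cut_mX\|_2\le2\eps .
\]
Its probability with respect to $V$ is at most $2\exp\big(-c_1tN^2/(1+\omega_Nm^2)\big)$.
\end{prop}

\begin{proof}
Let $\kappa\le\kappa_0$ be a small constant, $w=t/\kappa^2$ and $\eps=\kappa^2$. The constants $c,c',C,C'$ below do not depend on $\kappa$. We may assume that the event is not empty. Pick one vector $X_0$ as in the statement, for one value of $V$, and put $Y_0=\cut_mX_0$. This matrix is now fixed. Since $X_0$ is traceless, and by Proposition \ref{stab},
\[
\|Y_0\|\le m,\qquad\|Y_0\|_2\le1,\qquad\|Y_0^\circ\|_2\ge\tfrac12,\qquad\|Y_0-PY_0\|_2\le C\kappa .
\]
On the event we have $\|X-Y_0\|_2\le10\eps$, and therefore
\begin{equation}\label{tiny}
\|\cK Y_0\|_2\le Ct+C\eps w\le C\kappa\sqrt{tw}.
\end{equation}
We will show that $\|\cK Y_0\|_2$ is at least of order $\sqrt{tw}$ with very high probability.

For a matrix $y$, define the linear map $\cL_y(Z)=\tP^{1/2}(Zy-yZ)$. Put $y=\alpha_{u_1}(PY_0)$ and $y_0=\alpha_{u_1}(Y_0)$. Then
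\[
\cK Y_0=\tP^{1/2}MY_0+i\sqrt t\,\cL_y(H).
\]
We have $\cL_y^*G=\tau(P)^{1/2}(\widetilde Wy^*-y^*\widetilde W)$, so \eqref{comm} gives
\begin{equation}\label{L2}
\tau_N(\cL_{y_0}\cL_{y_0}^*)\ge cw,\qquad\tau_N(\cL_{y-y_0}\cL_{y-y_0}^*)\le C\kappa^2w .
\end{equation}
Moreover $\cL_{y_0}\cL_{y_0}^*\le2\tP^{1/2}(\cT_{y_0y_0^*,1}+\cT_{1,y_0^*y_0})\tP^{1/2}$. For self-adjoint $a$ we have
\[
\tau_N\big((\tP^{1/2}\cT_{a,1}\tP^{1/2})^2\big)=\tau(P)\,\EE\|\tP^{1/2}(a\widetilde W)\|_2^2,
\]
and similarly for $\cT_{1,a}$. The matrices $y_0y_0^*$ and $y_0^*y_0$ have normalized trace at most $1$ and $\|\cdot\|_2$-norm at most $m$. So \eqref{QE} provides $\omega_N\to0$ such that
\begin{equation}\label{L4}
\tau_N\big((\cL_{y_0}\cL_{y_0}^*)^2\big)\le Cw(1+\omega_Nm^2).
\end{equation}

Let $\Lambda=C'(1+\omega_Nm^2)$ with $C'$ large. Since $\min(s^2,\Lambda)\ge s^2-s^4/\Lambda$, the bounds \eqref{L2} and \eqref{L4} give $N^{-2}\sum_j\min(s_j(\cL_{y_0})^2,\Lambda)\ge cw/2$. The vector of singular values is a $1$-Lipschitz function of the operator for $\|\cdot\|_{\HS}$. For small $\kappa$, the same sum for $\cL_y$ is therefore at least $cw/4$. So there is a contraction $J$, which is a function of $\cL_y\cL_y^*$, such that
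\[
\|J\cL_y\|^2\le\Lambda,\qquad\tau_N(|J\cL_y|^2)\ge cw/4 .
\]

The function $F(V)=t^{-1/2}\|J\cK Y_0\|_2$ is $2\sqrt\Lambda$-Lipschitz. The vector $H\in\cH_N$ is centered and $\EE|H\rangle\langle H|=2N^{-2}\,\mathrm{Id}$, so $\EE F^2\ge cw/2$. By \eqref{conc}, the variance of $F$ is at most $C\Lambda/N^2=o(w)$. Using \eqref{conc} again,
\[
\PP(F\le c'\sqrt w)\le2\exp(-c_1wN^2/(1+\omega_Nm^2)).
\]
For small $\kappa$, the bound \eqref{tiny} implies $F\le c'\sqrt w$. As $w\ge t$, the proposition follows.
\end{proof}

\subsection{Extremal test matrices}

The constant $\eps$ is now fixed. We have $1-P\ge\frac12$ on the orthogonal complement of the window. By Proposition \ref{stab} we can fix a constant $L\ge\kappa_0^{-2}$ such that, on $\cS_t$,
\begin{equation}\label{incl}
\|X-\Pi_{z,w}X\|_2\le\eps^2\sqrt{Lt/w}\,\|X\|_2\qquad\text{for }X\in\cW'_{z,t},\quad Lt\le w\le w_0 .
\end{equation}

\begin{lem}\label{extremal}
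Assume that $\cS_t$ holds. Let $0<b\le1$ and $Lt/b^2\le w\le w_0$. Suppose that a matrix $R$ satisfies
\[
\|R\|_2\le1,\qquad\|\Pi_{z,w}R\|_2\le b,\qquad\|\Pi'_{z,t}R\|_2\ge(1-\eps^2)b .
\]
Then some unit vector $X\in\cW'_{z,t}$ satisfies $\|X-b^{-1}\Pi_{z,Lt}R\|_2\le3\eps$.
\end{lem}

\begin{proof}
Let $X$ be the normalization of $\Pi'_{z,t}R$. By \eqref{incl}, $\mathrm{Re}\langle X,\Pi_{z,w}R\rangle\ge(1-2\eps^2)b$. Expanding the square gives $\|X-b^{-1}\Pi_{z,w}R\|_2\le2\eps$. Apply $\Pi_{z,Lt}$ and use \eqref{incl} once more.
\end{proof}

\section{Proof of Theorem \ref{deloc}}

Define
\[
\beta(U,w,\rho)=\max_{z\in\Omega_N}\ \sup\big\{\|\Pi_{z,w}R\|_2:\ \|R\|_2\le1,\ \operatorname{rank}R\le\rho N\big\}.
\]
By duality, this is the maximum of $\big(\frac1N\sum_{j\le\rho N}s_j(X)^2\big)^{1/2}$ over the unit balls of the windows $\cW_{z,w}$, $z\in\Omega_N$. Let
\[
\mathsf p(w,\rho,b)=\PP\big(\beta(U,w,\rho)>b\big).
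\]
This quantity increases with $w$. It vanishes if $b=1$ or $\rho<1/N$.

Fix $\eta\in(0,c_0]$, and let $\omega_N$ be the sequence given by Proposition \ref{chaos} for $\eta/2$.

\begin{lem}\label{step}
There is $c_2=c_2(d,\delta)\in(0,1)$ such that the following holds for large $N$. Let $b\in(0,1]$, $w\le N^{-\eta/2}$, $t=b^2w/L\ge N^{-\eta}$ and $\rho'\in[\frac1{2N},1]$. If
\begin{equation}\label{budget}
\rho\,(1+\omega_N/\rho')\le c_2b^2,
\end{equation}
then
\[
\mathsf p\big(t,\rho,(1-\eps^2)b\big)\le\mathsf p(w,\rho,b)+\mathsf p(w,\rho',\eps)+3N^{-1/2}.
\]
\end{lem}

\begin{proof}
Fix $U\in\cG_N$ with $\beta(U,w,\rho)\le b$ and $\beta(U,w,\rho')\le\eps$. Let $W$ be the wave at $(z,Lt)$, and let $R$ range over the matrices in the definition of $\beta(U,w,\rho)$. We have $|\langle W,R\rangle|\le\sqrt\rho\,\|W\|$ and $\EE\|W\|\le C$. The increments of the Gaussian process $\mathrm{Re}\langle W,R\rangle$ have variance at least $c\|\Pi_{z,Lt}(R-R')\|_2^2/(tN^2)$.

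Sudakov's inequality \cite{LT91} states that $n$ centered jointly Gaussian variables at mutual $L^2$ distance at least $\sigma$ have expected maximum at least $c\sigma\sqrt{\ln n}$. Hence the set of the matrices $b^{-1}\Pi_{z,Lt}R$ has an $\eps$-net with at most $\exp(CtN^2\rho/b^2)$ points. This net does not depend on $V$.

Suppose that $\cS_t$ holds and $\beta(U',t,\rho)>(1-\eps^2)b$. By Lemma \ref{extremal}, for some $z\in\Omega_N$, a unit vector $X\in\cW'_{z,t}$ lies within $4\eps$ of a point of the net. By \eqref{incl}, $X$ lies within $\eps$ of $\Pi_{z,w}X$. Deleting the $\lfloor\rho'N\rfloor$ largest singular values of $\Pi_{z,w}X$ moves it by at most $\eps$ and leaves a matrix of norm at most $m=\rho'^{-1/2}$. Thus $\|X-\cut_mX\|_2\le2\eps$.

By Proposition \ref{chaos}, the probability of this situation with respect to $V$ is at most
\[
2|\Omega_N|\exp\Big(\frac{CtN^2\rho}{b^2}-\frac{c_1tN^2}{1+\omega_N/\rho'}\Big).
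\]
If $c_2$ is small, \eqref{budget} makes the exponent at most $-ctN\le-cN^{3/4}$. We conclude by adding the probabilities of the complements of $\cG_N$ and $\cS_t$, since $U'$ has the law of $U$.
\end{proof}

We start from $w=N^{-\eta/2}$ and apply the lemma repeatedly. The width will be divided by $N^{o(1)}$ in total, so it stays above $N^{-\eta}$.

\emph{From rank one to proportional rank.} Put
\[
\rho_*=c_2\eps^2/2,\qquad\rho_0=\frac1{2N},\qquad\rho_{j+1}=\min\big(\rho_*,\rho_j/\sqrt{\omega_N}\big).
\]
For large $N$, condition \eqref{budget} holds with $\rho=\rho_{j+1}$, $\rho'=\rho_j$ and any $b\ge\eps$, because its left side is at most $\rho_*+\sqrt{\omega_N}$. Starting from $b=1$, a bounded number of applications of the lemma brings $b$ below $\eps$. We obtain
\[
\mathsf p(w/C,\rho_{j+1},\eps)\le C\,\mathsf p(w,\rho_j,\eps)+CN^{-1/2}.
\]
Since $\omega_N\to0$, the sequence $\rho_j$ reaches $\rho_*$ after $o(\ln N)$ rounds. Also $\mathsf p(w,\rho_0,\eps)=0$. Hence $\mathsf p(w,\rho_*,\eps)\le N^{-1/2+o(1)}$ for some $w=N^{-\eta/2-o(1)}$.

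\emph{All ranks.} Now take $\rho'=\rho_*$ and any $\rho$. Condition \eqref{budget} holds as long as $b^2\ge2\rho/c_2$. Let $b_N=e^{-(\ln N)^{1/3}}$. We iterate from $b=1$ until $b<\max(\sqrt{2\rho/c_2},b_N)$. This takes $O((\ln N)^{1/3})$ steps, and each step divides the width by at most $L/b_N^2$. We then take a union bound over the values $\rho=2^j/N$. With probability tending to one,
\[
\beta(U,N^{-\eta},\rho)\le\max(C_0\sqrt\rho,\,b_N)\quad\text{for all }\rho\in[0,1],\qquad C_0:=2/\sqrt{c_2}.
\]

Let $X$ belong to the unit ball of $\cW_{z,N^{-\eta}}$, and suppose that exactly $r\ge1$ of its singular values exceed $C_0$. Then $(\frac1N\sum_{j\le r}s_j^2)^{1/2}$ exceeds $C_0\sqrt{r/N}$, so it is at most $b_N$. Thus, with probability tending to one,
\begin{equation}\label{flat}
\|X-X^\flat\|_2\le b_N\quad\text{for all }z\in\Omega_N\text{ and all }X\in\cW_{z,N^{-\eta}}\text{ with }\|X\|_2\le1 .
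\end{equation}
It is enough to prove Theorem \ref{deloc} for small $\eta$, and in that case it follows from \eqref{reduce} and \eqref{flat}. \qed

\section{Proof of Theorem \ref{wave} and Corollary \ref{coro}}

Given a sequence of tuples $U$, a \emph{mode} is a sequence of matrices $X$, bounded in operator norm, such that $\|X-\Pi_{z,N^{-\eta}}X\|_2\to0$ for some $\eta>0$ and some sequence $z\in\Omega_N$. A \emph{letter} is a sequence $\alpha_g(X)$, where $g$ is fixed and $X$ is a mode. The adjoint of a letter is a letter. We prove the following statement by induction on $k$.

\begin{itemize}
\item[$(\mathrm I_k)$] There are sets $\cG_N^k\subset\cG_N$ of probability tending to one such that, along any sequence $U\in\cG_N^k$, for all $j\le k$, all letters $x_1,\dots,x_j$ and all $h\in\FF$,
\[
\tr(x_1\cdots x_jU_h)=\mathbf 1_{h=e}\Wick(x_1,\dots,x_j)+o(1).
\]
\end{itemize}

A diagonal argument turns countably many convergences in probability into convergences along such sets. In particular we may assume that, for every $\eta>0$, \eqref{flat} holds on $\cG_N^k$ for large $N$. Statement $(\mathrm I_0)$ is (G1).

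Assume $(\mathrm I_k)$. Fix $g_1,\dots,g_k,h\in\FF$, write $x_j=\alpha_{g_j}(X_j)$, and consider the multilinear map
\begin{equation}\label{Phi}
\Phi_U(X_1,\dots,X_k)=x_1\cdots x_kU_h-\mathbf 1_{h=e}\sum_{j=1}^k\tr(x_1\cdots x_{j-1})\tr(x_{j+1}\cdots x_k)\,x_j .
\end{equation}
The parameters $\mathbf z=(z_0,\dots,z_k)$ range over $\Omega_N^{k+1}$. We treat a second case at the same time:
\begin{equation}\label{Phi2}
k=1,\qquad\Phi_U(X_1)=X_1,\qquad|z_0-z_1|\ge\delta'/2 .
\end{equation}
In both cases we divide $\Phi_U$ by a constant so that $\|\Phi_U(\mathbf X^\flat)\|_2\le1$ for all tuples $\mathbf X$, where $\flat$ acts on each coordinate. Let $\mathcal B_{\mathbf z,w}$ be the product of the unit balls of $\cW_{z_1,w},\dots,\cW_{z_k,w}$.

\begin{lem}\label{cover}
Fix $\eta\in(0,c_0]$, $L'\ge1$ and $\eps'>0$, and let $w=L'N^{-\eta}$. Uniformly in $U\in\cG_N^k$ and $\mathbf z$, the set
\[
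\big\{\Pi_{z_0,w}\Phi_U(\mathbf X^\flat):\ \mathbf X\in\mathcal B_{\mathbf z,w}\big\}
\]
has an $\eps'$-net with $\exp(o(wN^2))$ points.
\end{lem}

\begin{proof}
For $k=0$ the set is a point. Let $k\ge1$, and take arbitrary sequences $U\in\cG_N^k$ and $\mathbf z$. Write $\Pi=\Pi_{z_0,w}$. Let $\mathbf W=(W_1,\dots,W_k)$ consist of independent waves at $(z_j,w)$.

\emph{One wave.} We claim that if $X_i$ is a mode for each $i\ne j$, then
\begin{equation}\label{slot}
\EE\|\Pi\,\Phi_U(X_1,\dots,W_j,\dots,X_k)\|_2^2\to0 .
\end{equation}
In case \eqref{Phi2}, this is part 2 of Lemma \ref{twoside}. In case \eqref{Phi}, each term of the sum with index $i\ne j$ has a coefficient $\langle Z,W_j\rangle$ with $\|Z\|_2$ bounded. The variance of this coefficient is $O(1/(wN^2))$, so these terms are negligible. What remains is
\[
aW_0bU_h-\mathbf 1_{h=e}\tr a\,\tr b\;W_0,\qquad a=x_1\cdots x_{j-1},\quad b=x_{j+1}\cdots x_k,\quad W_0=\alpha_{g_j}(W_j).
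\]
One of $a,b$ has at most $(k-1)/2$ letters, so it is transverse by $(\mathrm I_k)$. If it is $a$, we apply part 1 of Lemma \ref{twoside} to $a$ and $bU_h$. If it is $b$, we apply that lemma after writing
\[
aW_0bU_h=(aU_h)\,\alpha_{h^{-1}}(W_0)\,\alpha_{h^{-1}}(b).
\]
When $h\ne e$, both $\tr(bU_h)$ and $\tr(aU_h)$ tend to $0$ by $(\mathrm I_k)$. This proves \eqref{slot}.

\emph{Adding large noise.} By Lemma \ref{oneside}, $\EE\|W_j\|\le C$. The definition of $P$ gives $\EE\|(1-\Pi_{z_j,w^{1/3}})W_j\|_2^2\le Cw^{1/3}$. For a suitable $C_1=C_1(k)$ and large $N$, the events
\[
\mathcal A_j=\big\{\|W_j\|\le C_1,\ \|(1-\Pi_{z_j,w^{1/3}})W_j\|_2\le w^{1/12}\big\}
\]
therefore hold simultaneously with probability at least $3/4$. Any sequence of values of $W_j$ in $\mathcal A_j$ is a mode. If $\mathbf X\in\mathcal B_{\mathbf z,w}$, each $X_j^\flat$ is a mode by \eqref{flat}.

Fix $s\ge1$ and expand $\Phi_U(\mathbf X^\flat+s\mathbf W)$ by multilinearity. In each term that contains a wave, we condition on the other waves and apply \eqref{slot}. This shows that
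\[
\mathbf 1_{\bigcap_j\mathcal A_j}\big\|\Pi\,\Phi_U(\mathbf X^\flat+s\mathbf W)-\Pi\,\Phi_U(\mathbf X^\flat)\big\|_2\to0
\]
in probability. The convergence is uniform in $\mathbf X$, because the sequences were arbitrary.

Define $\Theta(\mathbf Y)=\Pi\,\Phi_U(\cut_{C_0+sC_1}\mathbf Y)$. On $\mathcal A_j$, the matrix $\cut_{C_0+sC_1}(X_j+sW_j)$ is within $b_N$ of $X_j^\flat+sW_j$. So for large $N$ and every $\mathbf X\in\mathcal B_{\mathbf z,w}$, the set
\[
\mathcal O_{\mathbf X}=\big\{\mathbf Y:\ \|\Theta(\mathbf Y)-\Pi\,\Phi_U(\mathbf X^\flat)\|_2<\eps'/2\big\}
\]
contains $\mathbf X+s\mathbf W$ with probability at least $1/2$.

\emph{Counting.} The density of the law of $\mathbf X+s\mathbf W$ with respect to that of $s\mathbf W$ has second moment
\[
\prod_{j=1}^k\exp\big(2s^{-2}N^2\tau(P_{z_j,w})\langle X_j,P_{z_j,w}^{-1}X_j\rangle\big)\le\exp(CkwN^2/s^2),
\]
since $P^{-1}\le2$ on the window. By the Cauchy--Schwarz inequality,
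\[
\PP(s\mathbf W\in\mathcal O_{\mathbf X})\ge\tfrac14\exp(-CkwN^2/s^2).
\]
If the points $\Pi\,\Phi_U(\mathbf X^\flat)$ are $\eps'$-separated, the sets $\mathcal O_{\mathbf X}$ are disjoint. So there are at most $4\exp(CkwN^2/s^2)$ such points. As $s$ is arbitrary, the lemma follows.
\end{proof}

\begin{lem}\label{vanish}
Let $\vartheta(U,w)=\max_{\mathbf z}\sup_{\mathbf X\in\mathcal B_{\mathbf z,w}}\|\Pi_{z_0,w}\Phi_U(\mathbf X^\flat)\|_2$. For every $\eta\in(0,c_0]$, we have $\vartheta(U,N^{-\eta})\to0$ in probability.
\end{lem}

\begin{proof}
Fix $b\in(0,1]$ and $0<\eta_1<\eta_2\le c_0$, and put $w=N^{-\eta_1}$ and $t=N^{-\eta_2}$. We show that if $\vartheta(U,w)\le b$ with probability tending to one, then $\vartheta(U,t)\le(1-\eps^2/2)b$ with probability tending to one. Since $\vartheta\le1$, the lemma follows by using arbitrarily many increasing exponents below $\eta$.

Suppose that $U\in\cG_N^k$, that $\vartheta(U,w)\le b$, that $\cS_t$ holds, and that \eqref{flat} holds for $U'$ at width $t$. Suppose also that some $\mathbf z$ and $\mathbf X'\in\mathcal B'_{\mathbf z,t}$ satisfy
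\[
\|\Pi'_{z_0,t}\Phi_{U'}((\mathbf X')^\flat)\|_2>(1-\eps^2/2)b .
\]
Let $L'\ge L$ be a large constant. Put $X_j=\Pi_{z_j,L't}X_j'$ and $R=\Phi_U(\mathbf X^\flat)$. By \eqref{incl}, $\|X_j-X_j'\|_2\le\sqrt{L/L'}$. Also $\|U_1-U_1'\|\le2\sqrt t$. If $L'$ is large in terms of $b$ and $\Phi$, and $N$ is large, then
\[
\|R-\Phi_{U'}((\mathbf X')^\flat)\|_2\le\eps^2b/2 .
\]
Thus $\|\Pi'_{z_0,t}R\|_2\ge(1-\eps^2)b$. Since $L't\le w$, we also have $\|\Pi_{z_0,w}R\|_2\le b$.

By Lemma \ref{extremal}, a unit vector $X\in\cW'_{z_0,t}$ lies within $3\eps$ of $b^{-1}\Pi_{z_0,Lt}R$. By Lemma \ref{cover} with $\eps'=\eps b$, it lies within $4\eps$ of one of $\exp(o(tN^2))$ matrices that depend only on $U$ and $\mathbf z$. By \eqref{flat}, $\|X-\cut_{C_0}X\|_2\le2\eps$. Proposition \ref{chaos} with $m=C_0$ bounds the probability of all this by
\[
2|\Omega_N|^{k+1}\exp\big(o(tN^2)-c_1tN^2/2\big)\longrightarrow0 .
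\]
Since $U'$ has the law of $U$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wave}]
Choose $\cG_N^{k+1}\subset\cG_N^k$ along which $\vartheta(U,N^{-\eta})\to0$ for all $\eta$ and all the maps \eqref{Phi}. Let $x_0,\dots,x_k$ be letters. After conjugating everything by a fixed $U_g$, we may assume that $x_0$ is a mode. Write $x_j=\alpha_{g_j}(X_j)$ for $j\ge1$. By scaling, we may assume that all the modes have operator norm at most $1$.

Take an exponent $\eta$ valid for all of them. Then $x_0^*$ is within $o(1)$ of a window $\cW_{z_0,N^{-\eta}}$, and each $X_j$ is within $o(1)$ of $(\Pi_{z_j,N^{-\eta}}X_j)^\flat$. Hence $\langle x_0^*,\Phi_U(\mathbf X)\rangle\to0$, which reads
\[
\tr(x_0x_1\cdots x_kU_h)=\mathbf 1_{h=e}\sum_{j=1}^k\tr(x_0x_j)\,\tr(x_1\cdots x_{j-1})\,\tr(x_{j+1}\cdots x_k)+o(1).
\]
This is the Schwinger--Dyson equation of a semicircular family. By $(\mathrm I_k)$, the sum on the right is, up to $o(1)$, the expansion of $\Wick(x_0,\dots,x_k)$ according to the partner of $x_0$. This proves $(\mathrm I_{k+1})$.

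By \eqref{reduce} and \eqref{flat}, the truncations $X^\flat$ of any sequence of $\eta$-eigenoperators form a mode. So $(\mathrm I_k)$ gives part 1. Part 2 follows from Lemma \ref{vanish} in case \eqref{Phi2}, together with \eqref{reduce} and \eqref{flat}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro}]
We work along events on which Theorem \ref{deloc} and all the convergences of Theorem \ref{wave} hold. Then $\|X^\flat\|_2\to1$.

A non-crossing pairing only joins positions of opposite parity. So the trace $\tr\big[((X^\flat)^*X^\flat)^j\big]$ converges to the $j$-th Catalan number. Hence the singular values of $X^\flat$ follow the quarter-circle law in the limit, and so do those of $X$, because $\|X-X^\flat\|_2\to0$. Next,
\[
\mathrm{Ent}(X)=\ln N-\frac1N\sum_js_j(X)^2\ln s_j(X)^2 .
\]
The terms with $s_j>2C_0$ contribute at most $4\|X-X^\flat\|_2^2\ln N$, which tends to $0$ by Theorem \ref{deloc}. The sum therefore converges to $\frac1\pi\int_0^2x^2\ln(x^2)\sqrt{4-x^2}\,\mathrm dx=\frac12$. This proves part 1.

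If $X=X^*$, then $X^\flat$ is Hermitian and its moments converge to those of the semicircle law of variance one. This proves part 2, again because $\|X-X^\flat\|_2\to0$.

In the setting of part 3, the second part of Theorem \ref{wave} gives $\tr(X_iX_j)\to0$ and $\tr(X_i^*X_j)\to\mathbf 1_{i=j}$. With this covariance, the Wick formula gives the $*$-moments of a free circular family.
\end{proof}

\begin{thebibliography}{LLTTY}\small
\bibitem[AL15]{AL15} N. Anantharaman and E. Le Masson. Quantum ergodicity on large regular graphs. \emph{Duke Math. J.} 164, 2015.
\bibitem[BS19]{BS19} \'A. Backhausz and B. Szegedy. On the almost eigenvectors of random regular graphs. \emph{Ann. Probab.} 47, 2019.
\bibitem[BBvH23]{BBvH23} A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem[Ber77]{Ber77} M. Berry. Regular and irregular semiclassical wavefunctions. \emph{J. Phys. A} 10, 1977.
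\bibitem[BC24]{BC24} C. Bordenave and B. Collins. Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations. \emph{Invent. Math.} 237, 2024.
\bibitem[BCSZ09]{BCSZ09} W. Bruzda, V. Cappellini, H.-J. Sommers and K. \.Zyczkowski. Random quantum operations. \emph{Phys. Lett. A} 373, 2009.
\bibitem[CGTvH]{CGTvH} C.-F. Chen, J. Garza-Vargas, J. Tropp and R. van Handel. A new approach to strong convergence. arXiv:2405.16026.
\bibitem[C\'S06]{CS06} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 2006.
\bibitem[FTS94]{FTS94} A. Fig\`a-Talamanca and T. Steger. Harmonic analysis for anisotropic random walks on homogeneous trees. \emph{Mem. Amer. Math. Soc.} 110, 1994.
\bibitem[Haa79]{Haa79} U. Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.} 50, 1979.
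\bibitem[HL00]{HL00} U. Haagerup and F. Larsen. Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. \emph{J. Funct. Anal.} 176, 2000.
\bibitem[Has07]{Has07} M. Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A} 76, 2007.
\bibitem[HJK26]{HJK26} B. Hayes, D. Jekel and S. Kunnawalkam Elayavalli. Questions on the structure of random embeddings of $L(\mathbb F_2)$. arXiv:2606.02985.
\bibitem[HHW26]{HHW26} Y. He, J. Huang and X. Wang. Bulk universality of random regular graphs. arXiv:2610.08127.
\bibitem[HHY25]{HHY25} Y. He, J. Huang and H.-T. Yau. Gaussian waves and edge eigenvectors of random regular graphs. arXiv:2502.08897.
\bibitem[HFY26]{HFY26} Z.-K. Hong, X. Feng and Z.-C. Yang. Eigenoperator entanglement statistics in local Lindbladians. arXiv:2609.29215.
\bibitem[Jek20]{Jek20} D. Jekel. An elementary approach to free entropy theory for convex potentials. \emph{Anal. PDE} 13, 2020.
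\bibitem[Kat66]{Kat66} T. Kato. Wave operators and similarity for some non-selfadjoint operators. \emph{Math. Ann.} 162, 1966.
\bibitem[LY23]{LY23} C. Lancien and P. Youssef. A note on quantum expanders. arXiv:2302.07772.
\bibitem[Lat06]{Lat06} R. Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34, 2006.
\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[LLTTY]{LLTTY} A. Litvak, A. Lytova, K. Tikhomirov, N. Tomczak-Jaegermann and P. Youssef. Structure of eigenvectors of random regular digraphs. arXiv:1801.05575.
\bibitem[MP19]{MP19} M. Magee and D. Puder. Matrix group integrals, surfaces, and mapping class groups I: $U(n)$. \emph{Invent. Math.} 218, 2019.
\bibitem[MdlS24]{MdlS24} M. Magee and M. de la Salle. Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations. arXiv:2409.03626.
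\bibitem[MM13]{MM13} E. Meckes and M. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem[Pag93]{Pag93} D. Page. Average entropy of a subsystem. \emph{Phys. Rev. Lett.} 71, 1993.
\bibitem[Pis14]{Pis14} G. Pisier. Quantum expanders and geometry of operator spaces. \emph{J. Eur. Math. Soc.} 16, 2014.
\bibitem[Pro76]{Pro76} C. Procesi. The invariant theory of $n\times n$ matrices. \emph{Adv. Math.} 19, 1976.
\bibitem[SRD26]{SRD26} L. S\'a, P. Ribeiro and S. Denisov. What we talk about when we talk about dissipative quantum chaos. arXiv:2605.21628.
\bibitem[Tim24]{Tim24} S. Timhadjelt. Non-Hermitian expander obtained with Haar distributed unitaries. arXiv:2406.10029.
\bibitem[Voi91]{Voi91} D. Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.} 104, 1991.
\end{thebibliography}
\end{document}
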